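# Exact minimax risk for local estimating equations in multiparameter models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several parameters of a response model are to be estimated, from smooth estimating equations, as functions of one real covariate. Claeskens and Aerts (2000) stated that backfitting gives each curve its own local polynomial bias and the sandwich variance. We show that this bias formula can fail. We construct an estimator that has the stated leading bias and improves on the stated variance whenever a smoother curve is correlated with the target. Our main result is the exact local asymptotic minimax integrated risk of each curve, when every curve has its own Sobolev ball of any positive integer order and any radius. One data-driven estimator attains all these constants. We also determine exactly when nothing is lost by not knowing the other curves, and when nothing is gained by smoothing the curves jointly.

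*Keywords:* Adaptive estimation, Backfitting, Estimating equations, Multiparameter models, Pinsker constant.

## 1 Introduction

A response distribution often has several parameters, such as a location, a scale and an association, that all change with a covariate $X$. We consider curves $\theta=(\theta_1,\dots,\theta_\kappa)^T$ on $[0,1]$ defined by $\kappa$ equations $E[\psi\{Y;\theta(X)\}\mid X]=0$. Local polynomial estimators with a common bandwidth were studied by Aerts and Claeskens (1997) and Carroll, Ruppert and Welsh (1998). The curves may, however, differ greatly in smoothness.

Claeskens and Aerts (2000) therefore proposed backfitting equations with one bandwidth $h_k$ per curve. Their aim was to estimate each curve as well as if the others were given. Their Theorem 2 states that, for a common odd degree $p$, the leading bias and variance are

$$
h_k^{p+1}\frac{\theta_k^{(p+1)}(x)}{(p+1)!}\int z^{p+1}K_{0p}(z)\,dz
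\qquad\text{and}\qquad
\frac{\Sigma_{kk}(x)}{nh_k}\int K_{0p}^2(z)\,dz, \tag{1}
$$

with a bias remainder $O_P(h_k^{p+2})$. Here $K_{0p}$ is the equivalent kernel and $\Sigma$ is the sandwich matrix divided by the design density. They left data-driven smoothing for further research.

Much is known when each curve has its own covariate. Smooth backfitting then has oracle properties (Mammen, Linton and Nielsen, 1999; Lee, Mammen and Park, 2012). In additive regression even the exact minimax constant is unaffected by the other components (Horowitz, Klemelä and Mammen, 2006). For a shared covariate, Fan and Zhang (1999) obtain the optimal rate for a smoother coefficient in a varying coefficient model, and Welsh and Yee (2006) give bias and variance expansions for vector smoothers. These two papers do not identify the smallest possible risk.

Exact constants go back to Pinsker (1980), and Efromovich (1996) found the constant for a general one-parameter response model. The closest result for several curves is that of Matsuda (2022). He treats a Gaussian sequence model with known noise covariance, one ellipsoid with a common smoothness order, and the quadratic loss matched to that ellipsoid. That problem can be diagonalized. With a separate constraint on each curve and a covariance that changes with $x$, this is no longer possible in general, and to our knowledge the constant was unknown even for Gaussian vector regression.

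Section 2 gives examples and our conditions, which include two derivatives of $\psi$ and four moments. In Section 3 we show that backfitting need not have the bias in (1). We then obtain that bias by another method, with $\Sigma_{kk}$ replaced by a residual variance that is never larger (Theorem 1). Section 4 contains the main result: the exact local minimax constant for arbitrary integer Sobolev orders $s_j\ge1$ and radii, attained by an estimator that knows none of them (Theorem 2). Corollary 1 settles when the aim of Claeskens and Aerts can be met in this minimax sense.

## 2 Examples and conditions

**Example 1: Regression with several coefficients.** Taking $\psi(y;t)=y-t$ gives regression with a vector response. Taking $y=(w,z)$ and $\psi(y;t)=z(w-z^Tt)$ gives the varying coefficient model.

**Example 2: Likelihood models.** For a gamma, negative binomial or beta-binomial response, $\psi$ is the score. The information matrix is then usually not diagonal, and it changes with $x$.

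**Example 3: Clustered data.** Generalized estimating equations for a mean and an association parameter specify $\psi$ without specifying a likelihood.

The data $(X_i,Y_i)$, $i=1,\dots,n$, are independent with common law $P$, and $X$ has density $f$ on $[0,1]$. The function $\psi(y;t)\in\mathbb R^\kappa$ is twice continuously differentiable in $t$ on a known compact convex set $\Theta\subset\mathbb R^\kappa$. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $e_k$ for the $k$th unit vector. Put $F(y)=\sup_t(|\psi|+|\partial_t\psi|+|\partial_t^2\psi|)$ and

$$
\Psi_P(x,t)=E_P[\psi(Y;t)\mid X=x],\qquad J_P=\partial_t\Psi_P,\qquad \Omega_P(x,t)=E_P[\psi(Y;t)\psi(Y;t)^T\mid X=x].
$$

Throughout, a reference law $P_0$ satisfies the following conditions.

- **(C1)** The density $f$ is continuous and positive, and $\sup_xE_0[F(Y)^4\mid X=x]<C_0$ for a constant $C_0$.
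- **(C2)** The functions $\Psi_0$, $J_0$ and $\Omega_0$ are continuous on $[0,1]\times\Theta$.
- **(C3)** For each $x$, $\Psi_0(x,\cdot)$ has exactly one zero $\theta^0(x)$, which is interior to $\Theta$. The matrices $J(x)=J_0(x,\theta^0(x))$ and $\Omega(x)=\Omega_0(x,\theta^0(x))$ are nonsingular.

We speak of a *regular likelihood model* if in addition $Y$ has conditional density $p(y;\theta^0(x))$ in a positive family with $\psi=\partial_t\log p$, with the following properties. The first two Bartlett identities hold, $E_\tau F^4\le C_0$ for $\tau\in\Theta$, and the means of $\psi(Y;t)$, $\partial_t\psi(Y;t)$ and $\psi(Y;t)\psi(Y;t)^T$ under $p(\cdot;\tau)$ are continuous in $(\tau,t)$.

For a set $A$ of indices not containing $k$, define

$$
\Sigma=f^{-1}J^{-1}\Omega J^{-T},\qquad
\Sigma_{k|A}=\Sigma_{kk}-\Sigma_{kA}\Sigma_{AA}^{-1}\Sigma_{Ak},\qquad
\sigma_k=1/(\Sigma^{-1})_{kk}.
$$

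Thus $\Sigma_{k|A}=\sigma_k$ when $A$ contains all other indices. By the Cauchy–Schwarz inequality,

$$
w^T\Sigma w\ge\sigma_kw_k^2,\quad\text{with equality if and only if $w$ is a multiple of }\Sigma^{-1}e_k. \tag{2}
$$

If the other curves were given and only the $k$th equation were solved, the variance factor would be $\Omega_{kk}/(fJ_{kk}^2)$. Taking $w=J^Te_k$ in (2) shows that $\sigma_k$ is at most this factor, with equality in a likelihood model. We call $\sigma_k$ the *oracle variance*.

Since $\Sigma$ depends on the law, the minimax problem is a local one. Fix integers $s_j\ge1$ and numbers $Q_j>0$, and suppose that $\theta_j^0$ lies in the Sobolev space $H^{s_j}[0,1]$. Let $\mathcal P_\delta$ consist of the laws $P$ with design density $f$ such that

- $\sup_xE_P[F^4\mid X=x]\le C_0$, and $\Psi_P,J_P,\Omega_P$ are uniformly within $\delta$ of $\Psi_0,J_0,\Omega_0$;
- $\Psi_P(x,\theta(x))=0$ for a curve $\theta$ with $\theta_j\in H^{s_j}[0,1]$ and

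$$
\sup_x|\theta(x)-\theta^0(x)|\le\delta,\qquad \|(\theta_j-\theta_j^0)^{(s_j)}\|^2\le Q_j\quad(j=1,\dots,\kappa).
$$

No boundary conditions are imposed. We take $\delta$ so small that, by (C2) and (C3), $P$ determines $\theta$.

Constants $C$ do not depend on $n$ or on $P\in\mathcal P_\delta$. A term $o_\delta(1)$ tends to zero, uniformly over $\mathcal P_\delta$, when first $n\to\infty$ and then $\delta\to0$. The kernel $K$ is a symmetric Lipschitz density with support $[-1,1]$.

## 3 Bias and variance at a point

### 3.1 The backfitting equations

The proof of (1) in Claeskens and Aerts (2000) neglects cross derivatives because each has order $1/(nh_k)$. About $nh_k$ of them enter every equation, and their sum matters.

**Proposition 1.** *Let $X$ be uniform, and let $Y$ be bivariate normal given $X=x$, with mean $(0,x^2)^T$ and known precision matrix $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. Use the score in equations (4) of Claeskens and Aerts (2000), with $p=1$ and $h_1=h_2=h=n^{-1/5}$. For every sufficiently small $\rho>0$, the bias of the first curve given the design is*

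$$
-\frac{\rho}{1-\rho^2}\,h^2\int z^2K(z)\,dz+o_P(h^2)
$$

*at all $X_i\in[1/4,3/4]$. Their Theorem 2 would give $O_P(h^3)$.*

**Proof.** Let $\mathbf S$ be the local linear smoother matrix. In vector form the equations read $\hat\theta_1=\mathbf S\{Y_1+\rho(Y_2-\hat\theta_2)\}$, together with the same equation with the indices exchanged.

The kernel-weighted sample moments converge uniformly. Hence, with probability tending to one, the absolute row sums of $\mathbf S$ are at most a constant $C_K\ge1$. For the same reason $r=(\mathbf S-I)\theta_2$ is uniformly $O_P(h^2)$, and it equals $h^2\int z^2K+o_P(h^2)$ uniformly on $[h,1-h]$.

For $\rho<1/(2C_K)$ the equations then have a unique solution. The bias vectors satisfy $b_1=-\rho\mathbf Sb_2$ and $b_2=r-\rho\mathbf Sb_1$, so that $b_1=-\sum_{l\ge0}(\rho\mathbf S)^{2l+1}r$. The matrix $\mathbf S^l$ has row sums one and links only points within distance $lh$. The series is geometrically dominated, so we may take the limit term by term. □

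### 3.2 Estimating equations on bins

We first solve the equations locally and smooth afterwards. Binning is used in a similar way for medians by Brown, Cai and Zhou (2008).

Let $L=\lceil\log n\rceil$, $M=\lceil\sqrt n/L\rceil$ and $N=LM$. Divide $[0,1]$ into $N$ equal bins $I_l$ with midpoints $x_l$. Split the observations in each bin into two equal halves according to their sample indices, dropping the last one if necessary. Let $t_l'$ and $t_l''$ be minimizers over $\Theta$ of $|\sum\psi(Y_i;t)|$ for the two halves, selected by the same measurable rule. Define step functions

$$
T(x)=\tfrac12(t_l'+t_l''),\qquad U(x)=\tfrac12(t_l'-t_l''),\qquad x\in I_l.
$$

A star denotes conditioning on the bin counts. Let $\mathcal C_n$ be the event that every count is within a factor $1\pm n^{-1/8}$ of its mean. Bernstein's inequality gives $P(\mathcal C_n^c)=O(1/n)$.

**Lemma 1.** *For small $\delta$, large $n$, $P\in\mathcal P_\delta$ and counts in $\mathcal C_n$, the pairs $(T(x_l),U(x_l))$ are conditionally independent, and:*

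1. *$E_*U=0$ and $\mathrm{Cov}_*T(x_l)=\mathrm{Cov}_*U(x_l)=(N/n)\{\Sigma(x_l)+o_\delta(1)\}$, uniformly in $l$;*
2. *$E_*|T(x_l)-E_*T(x_l)|^4+E_*|U(x_l)|^4\le C(N/n)^2$;*
3. *$|E_*T-\theta|\le C(N^{-1}+\int_{I_l}|\theta'|)$ on $I_l$, and $\|E_*T-\theta\|^2\le C/n$.*

**Proof.** Given the counts, the bins are independent, and $t_l',t_l''$ are independent and identically distributed. It is therefore enough to study $t_l'$. Its sample size is $m\sim nf(x_l)/(2N)\asymp N$.

The inequality $\|g'\|\le C(\|g\|+\|g^{(s_j)}\|)$ gives $\|\theta'\|\le C$. Hence $a_l=\int_{I_l}|\theta'|$ satisfies $\sum_la_l^2\le C/N$.

Let $\bar\psi(t)$ be the average over the half sample. Put $\bar t=\theta(x_l)$, $\zeta=\bar\psi(\bar t)$, $\bar J=E_*\partial_t\bar\psi(\bar t)$ and $H=\partial_t\bar\psi(\bar t)-\bar J$. Then

$$
|E_*\zeta|\le Ca_l,\qquad E_*(|\zeta|^4+|H|^4)\le Cm^{-2},
$$

while $\bar J=J(x_l)+o_\delta(1)$ and $m\,\mathrm{Cov}_*\zeta=\Omega(x_l)+o_\delta(1)$.

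For fixed $\eta>0$, let $\mathcal D$ be the event that the average of $F$ is at most $C_0^{1/4}+1$, that $|H|\le\eta$, and that $\sup_t|\bar\psi-E_*\bar\psi|\le\eta$. A finite net of $\Theta$ and Markov's inequality for fourth moments give $P_*(\mathcal D^c)\le Cm^{-2}$.

Choose a radius $r$, then $\eta$, then $\delta$ small. On $\mathcal D$, the map $t\mapsto t-\bar J^{-1}\bar\psi(t)$ sends the ball $|t-\bar t|\le r$ into itself and has Lipschitz constant at most $1/2$ there. Outside the ball, $|\Psi_0(x_l,t)|$ is bounded below by (C2) and (C3), so $\bar\psi$ has no zero there. Thus $t_l'$ is the fixed point, and $|t_l'-\bar t|\le C|\zeta|$ on $\mathcal D$.

Write $t_l'-\bar t=-\bar J^{-1}\zeta+R$. On $\mathcal D$, Taylor's formula gives $|R|\le C(|H||\zeta|+|\zeta|^2)$. Off $\mathcal D$, $t_l'$ is bounded and $|R|^2\le C(1+|\zeta|^4)$. It follows that

$$
E_*|R|^2+E_*|t_l'-\bar t|^4\le Cm^{-2}.
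$$

Consequently $|E_*t_l'-\bar t|\le C(a_l+m^{-1})$ and $\mathrm{Cov}_*t_l'=\bar J^{-1}(\mathrm{Cov}_*\zeta)\bar J^{-T}+O(m^{-3/2})$. The three assertions follow. □

Let $\mathcal R_{x,h}=\{z\in[-1,1]:x+hz\in[0,1]\}$. The equivalent kernel $K_{0p}$ is $K$ times the polynomial of degree at most $p$ for which $\int_{\mathcal R_{x,h}}z^jK_{0p}=1\{j=0\}$ when $0\le j\le p$. Write $\mathcal S_{h,p}g(x)=\int_{\mathcal R_{x,h}}K_{0p}(z)g(x+hz)\,dz$.

Let $\hat\Sigma(x)$ be the average of $(n/N)U(x_l)U(x_l)^T$ over the bins with $1/L\le|x_l-x|\le2/L$. With $\hat\beta=(\hat\Sigma_{AA}+L^{-1}I)^{-1}\hat\Sigma_{Ak}$, set

$$
\check\theta_k(x)=\mathcal S_{h,p}T_k(x)-\hat\beta(x)^T\,\mathcal S_{h,p}\big(T_A-\mathcal S_{Lh,p+1}T_A\big)(x).
$$

Residuals from the curves in $A$ are used to remove noise from curve $k$. This is the idea behind seemingly unrelated regression (Zellner, 1962; Wang, 2003). The choices of $p$, $h$ and $A$ may be different for every $k$.

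**Theorem 1.** *Let the data follow $P_0$, satisfying (C1)–(C3), and write $\theta=\theta^0$. Suppose that all curves are Lipschitz, that $\theta_k\in C^{p+1}$ for an integer $p\ge0$, and that $\theta_j\in C^{p+2}$ for $j\in A$. Let $\sqrt n\,h\to\infty$ and $h=O(n^{-1/(2p+3)})$. Then, uniformly in $x\in[0,1]$ and in the counts in $\mathcal C_n$,*

$$
E_*\check\theta_k(x)-\theta_k(x)=h^{p+1}\frac{\theta_k^{(p+1)}(x)}{(p+1)!}\int_{\mathcal R_{x,h}}z^{p+1}K_{0p}(z)\,dz+o(h^{p+1})+O(n^{-1/2}),
$$

$$
\mathrm{Var}_*\check\theta_k(x)=\frac{\Sigma_{k|A}(x)}{nh}\int_{\mathcal R_{x,h}}K_{0p}^2(z)\,dz+o\Big(\frac1{nh}\Big).
$$

**Proof.** With all $s_j=1$, the law $P_0$ belongs to every $\mathcal P_\delta$. So Lemma 1 holds with $o(1)$ in place of $o_\delta(1)$, and $\sup|E_*T-\theta|=O(n^{-1/2})$.

Write the estimator as $Z_k-\hat\beta^TZ_A$. By Taylor's formula, $Z_k$ has the stated bias, and

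$$
E_*Z_A=O\{(Lh)^{p+2}+n^{-1/2}\}=o(h^{p+1})+O(n^{-1/2}).
$$

The weight function of $\mathcal S_{h,p}\mathcal S_{Lh,p+1}$ at $x$ has squared norm $O\{1/(Lh)\}$, so this term has variance $o\{1/(nh)\}$. Since $Nh\to\infty$, Lemma 1 and a Riemann sum show that $nh\,\mathrm{Cov}_*(Z_k,Z_A)$ equals the corresponding submatrix of $\Sigma(x)\int K_{0p}^2$, up to $o(1)$.

Define $\beta_n$ like $\hat\beta$, with $E_*\hat\Sigma$ in place of $\hat\Sigma$. Then $\beta_n\to\beta=\Sigma_{AA}^{-1}\Sigma_{Ak}$ uniformly. Moreover $|\hat\beta-\beta_n|\le CL|\hat\Sigma-E_*\hat\Sigma|$, whose second moment is $O(L^3/N)$. Hence $E_*|\hat\beta-\beta|^2\to0$.

For large $n$, $\hat\beta(x)$ and $(Z_k,Z_A)$ use disjoint bins and are conditionally independent. This gives the bias. It also shows that the variance is

$$
E_*\big[(1,-\hat\beta^T)\,\mathrm{Cov}_*(Z_k,Z_A)\,(1,-\hat\beta^T)^T\big]+\mathrm{Var}_*(\hat\beta^TE_*Z_A).
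$$

The first term has the stated expansion. The second is $o\{1/(nh)\}$, because $h^{2p+2}=O\{1/(nh)\}$. □

**Remark 1.** With $A$ empty, Theorem 1 gives both leading terms in (1), and the other curves need only be Lipschitz. If all curves are in $C^{p+2}$, every curve can have the bias in (1) together with the oracle variance $\sigma_k$. That conclusion uses smoothness which a fit of degree $p$ leaves unexploited. Comparisons at a fixed curve can be misleading for such reasons (Brown, Low and Zhao, 1997), so we now turn to uniform optimality.

## 4 Minimax estimation of all curves

### 4.1 The estimator and the constant

Group the bins into $L$ consecutive windows, each containing $M$ bins. In window $b$, with its coordinate rescaled to $u\in[0,1]$, consider the sequence

$$
1,\ u,\ \dots,\ u^L,\ \sqrt2\cos2\pi u,\ \sqrt2\sin2\pi u,\ \sqrt2\cos4\pi u,\ \dots
$$

Replace each function by its bin averages and apply the Gram–Schmidt procedure, discarding dependent elements. This gives step functions $\phi_{b1},\dots,\phi_{bM}$, supported on the window and orthonormal in $L^2[0,1]$. Polynomial-trigonometric bases are a standard way to handle boundaries (Efromovich, 1999).

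In each window, divide $1,\dots,M$ into consecutive blocks. The block starting at $i$ has length $\lceil i/L\rceil$, and the last block is truncated. There are $O(L^3)$ blocks in all. For a block $G$, with the window index suppressed, put

$$
y_i=\langle T,\phi_i\rangle,\qquad u_i=\langle U,\phi_i\rangle,\qquad
S=\frac1{|G|}\sum_{i\in G}y_iy_i^T,\qquad \hat V=\frac1{|G|}\sum_{i\in G}u_iu_i^T.
$$

Let $B_G=\hat VS^{-1}$ if $S$ is nonsingular and $\hat V\preceq2S$, and let $B_G=0$ otherwise. The estimator is

$$
\hat\theta=\sum_G\sum_{i\in G}(I-B_G)\,y_i\,\phi_i. \tag{3}
$$

It depends only on the data, $\psi$ and $\Theta$. Blockwise shrinkage is due to Efromovich and Pinsker (1984); for slowly growing blocks see Cavalier and Tsybakov (2001). The matrix rule is of the type of Efron and Morris (1972), which Matsuda (2022) applies blockwise. In (3) it is also localized in $x$, and $U$ supplies the unknown noise covariance.

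To describe the risk, fix $k$ and put

$$
s=s_k,\qquad A=\{j:s_j>s\},\qquad \mathcal E=\{j:s_j=s\},\qquad
\Xi=\Sigma_{\mathcal E\mathcal E}-\Sigma_{\mathcal EA}\Sigma_{AA}^{-1}\Sigma_{A\mathcal E}.
$$

In particular $k\in\mathcal E$ and $\Xi_{kk}=\Sigma_{k|A}$. For $\lambda\in[0,\infty)^{\mathcal E}$ and $\omega\ge0$, let $D_\lambda=\mathrm{diag}(\sqrt{\lambda_j})$ and

$$
v_\lambda(x,\omega)=\min_{z\in\mathbb R^{\mathcal E},\ |z|\le\omega^s}(e_k-D_\lambda z)^T\,\Xi(x)\,(e_k-D_\lambda z). \tag{4}
$$

Define

$$
R_k=\min_\lambda\Phi(\lambda),\qquad
\Phi(\lambda)=\sum_{j\in\mathcal E}\lambda_jQ_j+\frac1\pi\int_0^1\!\!\int_0^\infty v_\lambda(x,\omega)\,d\omega\,dx. \tag{5}
$$

The function $v_\lambda(x,\omega)$ is jointly continuous, is at most $\Xi_{kk}(x)$, and vanishes when $\lambda_k\omega^{2s}\ge1$. By Fatou's lemma $\Phi$ is lower semicontinuous. It is also coercive, so the minimum exists. Every minimizer has $\lambda_k>0$, since otherwise the integral diverges.

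**Theorem 2.** *Assume (C1)–(C3). Let $s_j\ge1$ be integers, $Q_j>0$ and $\theta_j^0\in H^{s_j}[0,1]$ for $j=1,\dots,\kappa$. For every $k$, the estimator (3) satisfies*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ n^{2s_k/(2s_k+1)}\sup_{P\in\mathcal P_\delta}E_P\|\hat\theta_k-\theta_k\|^2\le R_k. \tag{6}
$$

*For every small $\delta>0$, with the infimum taken over all estimators,*

$$
\liminf_{n\to\infty}\ n^{2s_k/(2s_k+1)}\inf_{\tilde\theta_k}\sup_{P\in\mathcal P_\delta}E_P\|\tilde\theta_k-\theta_k\|^2\ge R_k. \tag{7}
$$

*In a regular likelihood model, (7) remains true when $P$ is also required to belong to the model.*

For a positive function $\sigma$, Pinsker's constant for a single curve with variance $\sigma$ is

$$
\Pi_k(\sigma)=\{(2s+1)Q_k\}^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)}\int_0^1\sigma(x)\,dx\Big\}^{2s/(2s+1)}.
$$

Thus $\Pi_k(\sigma_k)$ is the oracle benchmark. The benchmark for smoothing each curve separately, with the variance in (1), is $\Pi_k(\Sigma_{kk})$.

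**Corollary 1.** *Under the conditions of Theorem 2,*

$$
\Pi_k(\sigma_k)\ \le\ R_k\ \le\ \Pi_k(\Sigma_{k|A})\ \le\ \Pi_k(\Sigma_{kk}).
$$

*(a) The first inequality is an equality if and only if $(\Sigma^{-1})_{jk}\equiv0$ for every $j\ne k$ with $s_j\le s_k$.*

*(b) The second is an equality if and only if*

$$
Q_j\int_0^1\Xi_{kk}\ \ge\ Q_k\int_0^1\frac{\Xi_{jk}^2}{\Xi_{kk}}\qquad\text{for all }j\in\mathcal E.
$$

*In particular, $R_k=\Pi_k(\Sigma_{k|A})$ if no other curve has order $s_k$.*

*(c) The third is an equality if and only if $\Sigma_{jk}\equiv0$ for every $j$ with $s_j>s_k$.*

**Remark 2.** Take two curves with $\Sigma\equiv\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ and $0<|\rho|<1$. The corollary gives the following values.

| Second curve | $R_1/\Pi_1(\Sigma_{11})$ |
|---|---|
| $s_2<s_1$ | $1$ |
| $s_2=s_1$ and $Q_2\ge\rho^2Q_1$ | $1$ |
| $s_2=s_1$ and $Q_2<\rho^2Q_1$ | strictly between $(1-\rho^2)^{2s_1/(2s_1+1)}$ and $1$ |
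| $s_2>s_1$ | $(1-\rho^2)^{2s_1/(2s_1+1)}$ |

The gain over the separate benchmark can therefore be an arbitrarily large factor.

In the proofs, $h=n^{-1/(2s+1)}$, so that $h^{2s}=1/(nh)$. Given a minimizer $z$ in (4), define $w=w_\lambda(x,\omega)\in\mathbb R^\kappa$ by

$$
w_{\mathcal E}=e_k-D_\lambda z,\qquad w_A=-\Sigma_{AA}^{-1}\Sigma_{A\mathcal E}w_{\mathcal E},\qquad w_j=0\ \text{ if }s_j<s. \tag{8}
$$

Then $w^T\Sigma w=v_\lambda$. In particular these vectors are uniformly bounded.

### 4.2 The upper bound

Put $\nu_i=\pi L(i-L-1)_+$.

**Lemma 2.** *If $1\le r\le L$ and $g\in H^r[0,1]$, then $\sum_{b,i}\nu_i^{2r}\langle g,\phi_{bi}\rangle^2\le\|g^{(r)}\|^2$. The left side does not change when a polynomial of degree at most $L$ is added to $g$.*

**Proof.** By rescaling, it suffices to treat one window of length one, with $\nu_i$ replaced by $\pi(i-L-1)_+$. Let $\tau_1,\tau_2,\dots$ be the trigonometric functions in the order listed. The angular frequency of $\tau_m$ is at least $\pi m$.

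For $m\ge0$ and $i>L+1+m$, the step function $\phi_i$ is orthogonal to the bin averages of $1,\dots,u^L,\tau_1,\dots,\tau_m$. It is therefore orthogonal to these functions themselves. This proves the second assertion.

Solving a triangular system gives a polynomial $q$ of degree at most $r$ such that $g-q$ and its first $r-1$ derivatives each take equal values at $0$ and $1$. Since $q^{(r)}=\int g^{(r)}$, we have $\|(g-q)^{(r)}\|\le\|g^{(r)}\|$. The coefficients $g_m=\langle g-q,\tau_m\rangle$ thus satisfy $\sum_m(\pi m)^{2r}g_m^2\le\|g^{(r)}\|^2$. By Bessel's inequality,

$$
\sum_{i>L+1+m}\langle g,\phi_i\rangle^2\le\sum_{l>m}g_l^2.
$$

Multiply by $\pi^{2r}\{(m+1)^{2r}-m^{2r}\}$ and sum over $m\ge0$. □

Let $c_i=\langle\theta,\phi_i\rangle$ and $V_G=|G|^{-1}\sum_{i\in G}\mathrm{Cov}_*y_i$.

**Lemma 3.** *In the setting of Lemma 1, for any uniformly bounded nonrandom vectors $w_G$,*

$$
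\big(E_*\|\hat\theta_k-\theta_k\|^2\big)^{1/2}\le
\Big[\sum_G\sum_{i\in G}\big\{((w_G-e_k)^Tc_i)^2+w_G^TV_Gw_G\big\}\Big]^{1/2}+C(L^3/n)^{1/2}.
$$

*Also $\|\hat\theta\|\le C$ for every sample.*

**Proof.** Fix a block of size $d$, and write $V=V_G$ and $B=B_G$. Put

$$
\mu_i=E_*y_i,\qquad \xi_i=y_i-\mu_i,\qquad \Gamma=d^{-1}\sum_{i\in G}\mu_i\mu_i^T,\qquad H=\Gamma+V.
$$

By Lemma 1, $\xi_i=n^{-1/2}\sum_la_{il}\varepsilon_l$. Here the $\varepsilon_l$ are independent and centred with bounded fourth moments, and the matrix with entries $a_{il}=N^{-1/2}\phi_i(x_l)$ has orthonormal rows. The $u_i$ have a representation of the same form, with the same covariances. Thus $E_*S=H$, $E_*\hat V=V$ and $C^{-1}I\preceq nV\preceq CI$.

We claim that

$$
\Delta=|H^{-1/2}(S-H)H^{-1/2}|+|V^{-1/2}(\hat V-V)V^{-1/2}|
\quad\text{satisfies}\quad E_*\Delta^2\le C/d. \tag{9}
$$

Each entry of $n\sum_i\xi_i\xi_i^T$ is a bilinear form in two coordinates of the $\varepsilon_l$, and its matrix is a projection of rank $d$. Its variance is at most $C$ times the sum of the squared entries of that projection, which is $Cd$. The same holds for $n\sum_iu_iu_i^T$. For the cross terms in $S-H$, orthonormality gives

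$$
E_*\Big|d^{-1}\sum_iH^{-1/2}\mu_i\xi_i^TH^{-1/2}\Big|^2\le Cd^{-2}\sum_i|H^{-1/2}\mu_i|^2=Cd^{-1}\mathrm{tr}(H^{-1}\Gamma)\le C/d.
$$

This proves (9).

Let $B^\circ=VH^{-1}$. We show that, for every sample,

$$
d^{-1}\sum_{i\in G}|(B-B^\circ)y_i|^2=\mathrm{tr}\{(B-B^\circ)S(B-B^\circ)^T\}\le C\Delta^2/n. \tag{10}
$$

If $\Delta\le1/4$, then $S\succeq\frac34H\succeq\frac34V\succeq\frac35\hat V$. Hence $B=\hat VS^{-1}$ and

$$
(B-B^\circ)S^{1/2}=(\hat V-V)S^{-1/2}+VH^{-1}(H-S)S^{-1/2}.
$$

Each term has norm at most $(4/3)^{1/2}|V|^{1/2}\Delta$, which gives (10) in this case. For every sample we have

$$
\mathrm{tr}(BSB^T)\le2\,\mathrm{tr}\,\hat V\le2(1+\Delta)\,\mathrm{tr}\,V,\qquad
\mathrm{tr}(B^\circ SB^{\circ T})\le(1+\Delta)\,\mathrm{tr}\,V.
$$

These bounds give (10) when $\Delta>1/4$. The inequality $\mathrm{tr}(BSB^T)\le2\,\mathrm{tr}\,\hat V$ holds by the definition of $B$, whatever the counts, and gives $\|\hat\theta\|\le\|T\|+\sqrt2\|U\|\le C$.

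By (9) and (10), the expected squared distance between the rules $B$ and $B^\circ$ is at most $C/n$ per block. Now

$$
\sum_{i\in G}E_*(w^Ty_i-\mu_{ik})^2=d\{(w-e_k)^T\Gamma(w-e_k)+w^TVw\}
$$

is minimized by $w=H^{-1}\Gamma e_k$, the transposed $k$th row of $I-B^\circ$. Sum over the $O(L^3)$ blocks and use Minkowski's inequality. Finally, replacing $E_*T$ by $\theta$ and $\mu_i$ by $c_i$ changes the square roots by $O(n^{-1/2})$, by Lemma 1. □

**Proof of (6).** Let $\lambda$ minimize $\Phi$, and fix $\eta>0$. Put $\omega_i=h\nu_i$, let $\omega_G$ be its smallest value in $G$, and let $x_G$ be the midpoint of the window of $G$. In Lemma 3 take $w_G=e_k$ if $\omega_G<\eta$, and $w_G=w_\lambda(x_G,\omega_G)$ otherwise.

*Bias.* Blocks with $\omega_G<\eta$ contribute nothing. In the other blocks,

$$
|(w_G-e_k)^Tc_i|\le\omega_i^s\,|D_\lambda c_{i\mathcal E}|+C|c_{iA}|.
$$

Polynomials are dense in $H^s[0,1]$. For $j\in\mathcal E$ we can therefore choose a fixed polynomial $q_j$, close to $\theta_j^0$, such that $\|(\theta_j-q_j)^{(s)}\|^2\le Q_j+\eta$ throughout $\mathcal P_\delta$. For large $n$, Lemma 2 gives

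$$
\sum_{b,i}\omega_i^{2s}|D_\lambda c_{i\mathcal E}|^2\le h^{2s}\sum_{j\in\mathcal E}\lambda_j(Q_j+\eta).
$$

For $j\in A$, it gives $\sum_{\omega_i\ge\eta}c_{ij}^2\le C(h/\eta)^{2s_j}=o(h^{2s})$.

*Variance.* By Lemma 1, $V_G\preceq n^{-1}\{1+o_\delta(1)\}\Sigma(x_G)$. Successive positive $\omega_i$ are $\pi hL$ apart. The frequency width of a block satisfies $\pi hL|G|\le\omega_G/L+ChL$, which tends to zero uniformly on bounded frequency ranges.

The blocks with $\omega_G<\eta$ thus contain at most $C\eta/h$ indices in all for large $n$, and they contribute at most $C\eta h^{2s}$. For the other blocks, write

$$
n^{-1}|G|=h^{2s}\,\pi^{-1}\cdot L^{-1}\cdot\pi hL|G|.
$$

Their contribution is bounded by a Riemann sum for the continuous, compactly supported function $v_\lambda$. It is at most $h^{2s}\{\pi^{-1}\iint v_\lambda+o_\delta(1)\}$.

The remainder $L^3/n$ is $o(h^{2s})$, and the event $\mathcal C_n^c$ contributes $O(1/n)$. The left side of (6) is therefore at most $\Phi(\lambda)+C\eta$. Let $\eta\to0$. □

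### 4.3 The lower bound

The least favourable perturbation moves the curves together, along one direction for each location and frequency. For $\gamma\in\mathbb R^{\mathcal E}$ put

$$
g(x,\gamma)=\frac{\gamma_k^2}{1+\gamma^T\Xi(x)^{-1}\gamma}.
$$

Call a function $\gamma(x,\omega)$ on $[0,1]\times[0,\infty)$ *simple* if it is constant on each of finitely many bounded rectangles and zero elsewhere. For such functions define

$$
\mathcal G(\gamma)=\frac1\pi\iint g\{x,\gamma(x,\omega)\}\,d\omega\,dx,\qquad
\mathcal Q_j(\gamma)=\frac1\pi\iint\omega^{2s}\gamma_j(x,\omega)^2\,d\omega\,dx.
$$

**Lemma 4.** *We have*

$$
v_\lambda(x,\omega)=\sup_{\gamma\in\mathbb R^{\mathcal E}}\{g(x,\gamma)-\omega^{2s}|D_\lambda\gamma|^2\}. \tag{11}
$$

*Moreover, the supremum $\mathcal G^*$ of $\mathcal G(\gamma)$ over simple $\gamma$ with $\mathcal Q_j(\gamma)<Q_j$ for all $j\in\mathcal E$ is at least $R_k$.*

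**Proof.** The minimax theorem for a bilinear function on compact convex sets gives

$$
v_\lambda^{1/2}=\min_{|z|\le\omega^s}\ \max_{a^T\Xi^{-1}a\le1}a^T(e_k-D_\lambda z)
=\max_{a^T\Xi^{-1}a=1}\big(|a_k|-\omega^s|D_\lambda a|\big)_+.
$$

Write $\gamma=\sqrt t\,a$. For $b\ge0$ we have $\sup_{t\ge0}\{ta_k^2/(1+t)-tb^2\}=(|a_k|-b)_+^2$, and (11) follows.

For the second assertion we may assume $\mathcal G^*<\infty$. The closure of the set of vectors $(\mathcal G(\gamma),(\mathcal Q_j(\gamma))_j)$ is convex. Indeed, alternating two simple functions on thin strips in $x$, in a fixed proportion, approximates the corresponding convex combination.

This closure does not meet the open convex set $(\mathcal G^*,\infty)\times\prod_j(-\infty,Q_j)$. By separation there are $\lambda_0,\lambda_j\ge0$, not all zero, such that

$$
\lambda_0\mathcal G(\gamma)-\sum_j\lambda_j\mathcal Q_j(\gamma)\le\lambda_0\mathcal G^*-\sum_j\lambda_jQ_j
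$$

for all simple $\gamma$. Taking $\gamma=0$ shows that $\lambda_0>0$, so we set $\lambda_0=1$.

Both $v_\lambda$ and the expression in braces in (11) are continuous in $(x,\omega)$. By compactness, on any set $[0,1]\times[0,\omega_1]$ a simple function attains the supremum in (11) to within any prescribed uniform error. Letting $\omega_1\to\infty$, we obtain $\mathcal G^*\ge\Phi(\lambda)\ge R_k$. □

We use the van Trees inequality in the following form (Gill and Levit, 1995). Let a scalar parameter $t$ have a $C^1$ prior density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Let the likelihood be absolutely continuous in $t$, with centred score and information $\mathcal I(t)$. Then every estimator of $a+bt$ has Bayes squared error at least $b^2/\{\mathcal I_0+E\mathcal I(t)\}$.

**Proof of (7).** Fix $\eta\in(0,1)$ and a simple $\gamma$ with $\mathcal Q_j(\gamma)<Q_j$ for all $j\in\mathcal E$.

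*Step 1: a parametric family.* We need conditional laws $P_{x,\tau}$ of $Y$, for $\tau$ in a ball of fixed radius around $\theta^0(x)$, with three properties:

- the mean of $\psi(Y;\tau)$ is zero;
- the moment requirements in the definition of $\mathcal P_\delta$ hold;
- the Fisher information for $\tau$ satisfies

$$
f(x)\,\mathcal I(x,\tau)\preceq(1+\eta)\,\Sigma(x)^{-1}. \tag{12}
$$

In a regular likelihood model, the model itself has these properties for a small radius.

In general we tilt $P_0$, as is usual for moment restrictions (compare Chamberlain, 1987). Let $b(y,x)$ be $\psi(y;\theta^0(x))1\{F(y)\le M_0\}$ minus its conditional mean. Put

$$
W(x,\tau)=E_0[\psi(Y;\tau)b^T\mid X=x],\qquad a(x,\tau)=-W(x,\tau)^{-1}\Psi_0(x,\tau).
$$

By (C1), both $W(x,\theta^0(x))$ and $E_0[bb^T\mid X=x]$ converge uniformly to $\Omega(x)$ as $M_0\to\infty$. So $a$ is well defined for large $M_0$ and a small radius.

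Let $P_{x,\tau}$ have density $1+b^Ta$ with respect to the conditional law under $P_0$. The mean of $\psi(Y;\tau)$ is $\Psi_0+Wa=0$. As $\tau\to\theta^0(x)$, the density tends uniformly to one, and the information tends, uniformly in $x$, to

$$
J^TW^{-T}E_0[bb^T\mid X=x]\,W^{-1}J,\qquad W=W(x,\theta^0(x)).
$$

As $M_0\to\infty$, this tends uniformly to $J^T\Omega^{-1}J=(f\Sigma)^{-1}$. Choosing $M_0$ large and then the radius small gives all three properties.

*Step 2: the prior.* Partition $[0,1]$ into finitely many intervals $I$, with midpoints $x_I$, on which $\gamma$ does not depend on $x$. Take them so short that, for $x\in I$,

$$
\Sigma(x)^{-1}\preceq(1+\eta)\Sigma(x_I)^{-1},\qquad \Xi(x_I)^{-1}\preceq(1+\eta)\Xi(x)^{-1}.
$$

For $i=(I,m)$ with $m\ge1$, let $\varphi_i(x)=(2/|I|)^{1/2}\cos\{\pi m(x-\inf I)/|I|\}$ on $I$, and zero elsewhere. Put $\omega_i=h\pi m/|I|$ and $\gamma_i=\gamma(x_I,\omega_i)$. Keep only the $O(1/h)$ indices with $\gamma_i\ne0$.

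With $\mathcal F=\mathcal E\cup A$ and $\Sigma$ evaluated at $x_I$, define

$$
\tilde\gamma_i=\Sigma_{\cdot\mathcal F}\,\Sigma_{\mathcal F\mathcal F}^{-1}\binom{\gamma_i}{0}\in\mathbb R^\kappa.
$$

This vector equals $\gamma_i$ on $\mathcal E$ and zero on $A$. By block inversion, $\tilde\gamma_i^T\Sigma(x_I)^{-1}\tilde\gamma_i=\gamma_i^T\Xi(x_I)^{-1}\gamma_i$.

Choose a smooth $\chi$ with values in $[0,1]$ that vanishes near the endpoints of every $I$ and equals one on a fraction $1-\eta/2$ of each. Then $\int\chi\varphi_i^2\ge1-\eta$. Let the $t_i$ be independent, with a smoothly truncated and rescaled normal density that has second moment one and $\mathcal I_0\le1+\eta$. Set

$$
\theta^t=\theta^0+n^{-1/2}\chi\sum_it_i\tilde\gamma_i\varphi_i,
$$

and let $P^t$ have design density $f$ and conditional laws $P_{x,\theta^t(x)}$. This is well defined for large $n$, because $\sup|\theta^t-\theta^0|=O(h^{s-1/2})\to0$ uniformly in $t$.

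*Step 3: the Sobolev constraints.* The curves in $A$ are not perturbed. On each $I$, the $r$th derivatives of the $\varphi_i$ are orthogonal with squared norms $(\omega_i/h)^{2r}$. Leibniz's rule gives $\|(\theta_j^t-\theta_j^0)^{(r)}\|=O(h^{s-r})$ for $r\le s$. This settles the curves with $s_j<s$. For $j\in\mathcal E$, the same rule gives

$$
\|(\theta_j^t-\theta_j^0)^{(s)}\|\le\Big(h\sum_it_i^2\omega_i^{2s}\gamma_{ij}^2\Big)^{1/2}+O(h).
$$

The mean of the expression in parentheses tends to $\mathcal Q_j(\gamma)<Q_j$. By Hoeffding's inequality, $P^t\in\mathcal P_\delta$ except on a set of prior probability $O(e^{-c/h})$, for some $c>0$.

We may restrict attention to estimators with values in the $k$th coordinate range of $\Theta$. The loss is then bounded, so the minimax risk is at least the Bayes risk minus $O(e^{-c/h})$.

*Step 4: the Bayes risk.* Condition on all coordinates of $t$ except $t_i$. The coefficient $\langle\theta_k^t,\varphi_i\rangle$ is affine in $t_i$, with slope $n^{-1/2}\gamma_{ik}\int\chi\varphi_i^2$. By (12), the information about $t_i$ in the sample is

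$$
\int\chi^2\varphi_i^2\,\tilde\gamma_i^T\,\mathcal I\{x,\theta^t(x)\}\,\tilde\gamma_i\,f\,dx\le(1+\eta)^2\,\gamma_i^T\Xi(x_I)^{-1}\gamma_i.
$$

By the inequalities of Bessel and van Trees, the Bayes risk is at least

$$
\frac{(1-\eta)^2}{(1+\eta)^2}\,\frac1n\sum_ig(x_I,\gamma_i)
\ \ge\ h^{2s}\Big\{\frac{(1-\eta)^2}{(1+\eta)^3}\,\mathcal G(\gamma)+o(1)\Big\}.
$$

Let $\eta\to0$, take the supremum over $\gamma$, and apply Lemma 4. □

### 4.4 Comparison with the benchmarks

**Proof of Corollary 1.** Write $\alpha=\sqrt{\lambda_k}\,\omega^s$. For a positive continuous $\sigma$, direct integration gives

$$
\min_{\lambda_k>0}\Big\{\lambda_kQ_k+\frac1\pi\iint\sigma(x)(1-\alpha)_+^2\Big\}=\Pi_k(\sigma), \tag{13}
$$

and the minimizer satisfies

$$
Q_k=\frac1\pi\iint\sigma(x)\,\omega^{2s}(\alpha^{-1}-1)_+. \tag{14}
$$

If $\lambda_j=0$ for all $j\ne k$, then $v_\lambda=\Xi_{kk}(1-\alpha)_+^2$. This proves the second inequality of the corollary. The third inequality and (c) follow from the definition of $\Sigma_{k|A}$ and continuity.

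(a) Let $\lambda$ minimize $\Phi$. The vector $w$ in (8) has $w_k\ge1-\alpha$, so (2) gives $v_\lambda\ge\sigma_k(1-\alpha)_+^2$. Together with (13), this proves the first inequality.

Equality forces $\lambda_j=0$ for $j\ne k$, and by continuity it forces equality in (2) for all $x$ when $\alpha<1$. Then $w$ is a nonzero multiple of $\Sigma^{-1}e_k$ that vanishes outside $A\cup\{k\}$. This is the stated condition. Conversely, suppose that $\Sigma^{-1}e_k$ vanishes outside $A\cup\{k\}$. Since $\Sigma_{k|A}$ is the minimum of $w^T\Sigma w$ over vectors supported on that set with $w_k=1$, (2) gives $\Sigma_{k|A}=\sigma_k$. The first two inequalities are then equalities.

(b) Let $\lambda^*=\lambda_k^*e_k$, where $\lambda_k^*$ is the minimizer in (13) for $\sigma=\Xi_{kk}$, and let $\alpha$ correspond to $\lambda_k^*$. For $\omega>0$, the supremum in (11) at $\lambda^*$ is attained by

$$
\gamma^*=(\alpha^{-1}-1)_+^{1/2}\,\Xi e_k/\Xi_{kk}^{1/2}.
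$$

By (14),

$$
Q_j^*:=\frac1\pi\iint\omega^{2s}\gamma_j^{*2}=Q_k\,\frac{\int\Xi_{jk}^2/\Xi_{kk}}{\int\Xi_{kk}},\qquad Q_k^*=Q_k.
$$

Inserting $\gamma^*$ in (11) for an arbitrary $\lambda$ yields

$$
\Phi(\lambda)\ge\Phi(\lambda^*)+\sum_{j\ne k}\lambda_j(Q_j-Q_j^*).
$$

Hence $\lambda^*$ is a global minimizer if $Q_j\ge Q_j^*$ for all $j\in\mathcal E$.

Suppose instead that $Q_j<Q_j^*$ for some $j$, and take $\lambda=\lambda^*+\epsilon e_j$. For $\alpha\ge1$ we still have $v_\lambda=0$. For $\alpha<1$, use $z=\omega^sD_\lambda\Xi e_k/|D_\lambda\Xi e_k|$ in (4). Then $D_\lambda z=\alpha e_k+r$, where, uniformly, $r=O(\epsilon)$ and

$$
e_k^T\Xi r=\omega^s\Big\{(\lambda_k^*\Xi_{kk}^2+\epsilon\,\Xi_{jk}^2)^{1/2}-\sqrt{\lambda_k^*}\,\Xi_{kk}\Big\}
=\frac{\epsilon\,\omega^s\,\Xi_{jk}^2}{2\sqrt{\lambda_k^*}\,\Xi_{kk}}+O(\epsilon^2).
$$

It follows that

$$
v_\lambda\le v_{\lambda^*}-2(1-\alpha)e_k^T\Xi r+O(\epsilon^2)=v_{\lambda^*}-\epsilon\,\omega^{2s}\gamma_j^{*2}+O(\epsilon^2).
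$$

Integration gives $\Phi(\lambda)\le\Phi(\lambda^*)+\epsilon(Q_j-Q_j^*)+O(\epsilon^2)$, which is less than $\Phi(\lambda^*)$ for small $\epsilon>0$. □

## 5 Discussion

When several curves share a covariate, their smoothness orders determine how they affect one another. Smoother curves act as if they were known. Rougher curves act as unrestricted nuisance parameters. Curves of the same order interact through (5), and they help only when some radius falls below the threshold in Corollary 1(b).

By Corollary 1(a), all curves have the oracle constant at once if and only if $\Sigma(x)$ is diagonal for every $x$. This contrasts with additive regression, where each component has its own covariate. Whether or not $\Sigma$ is diagonal, the estimator (3) has the best constant for every curve and requires no bandwidth selection.

The results are asymptotic. They concern one real covariate, a fixed number of curves, integer smoothness orders and twice differentiable estimating functions. Outside likelihood models, optimality refers to the model defined by the estimating equations alone. Additive multiparameter models with several covariates are not treated here.
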